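\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\av}{\operatorname{av}}

\title{Efficient Estimation of Counterfactual Cutoff Effects in the Regression Discontinuity Model under a Sharp Logarithmic Smoothness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much smoothness is needed to estimate the total effect of moving the cutoff of a regression discontinuity design whose running variable responds to the policy. Liao (2025) gives a $\sqrt n$ expansion at one counterfactual cutoff when the outcome regressions and the transition density of the running variable have two derivatives. We estimate the whole curve of effects efficiently when one of these two components is only bounded and measurable and the other satisfies a logarithmic condition on its Fourier coefficients. The marginal densities need only be H\"older of order above $1/2$. Neither the logarithm nor the exponent $1/2$ can be lowered. When the two components have logarithmic smoothness $\gamma_1$ and $\gamma_2$, the minimax integrated squared error has order $n^{-1}+n^{-(\gamma_1+\gamma_2)/(1+\min(\gamma_1,\gamma_2))}$, whereas the minimax squared error at a prespecified cutoff has order $(\log n)^{-\gamma_1-\gamma_2}$. A single estimator attains all these rates, and it is efficient at every cutoff if the transition density has bounded variation.
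\end{abstract}

\section{Introduction}

A regression discontinuity design (RDD) measures the effect of treatment on units at the cutoff in force (Lee, 2008). A policy maker who considers moving that cutoff needs more, because a new cutoff changes both who is treated and how units adjust their running variable. Liao (2025) studies this question with two periods and two groups. Parallel trends and a translation invariant response of the running variable lead to a formula for the average total effect on the treated, $ATT(c^{cf})$, at a counterfactual cutoff $c^{cf}$. Theorem 3 of that paper gives a $\sqrt n$ linear expansion for a kernel estimator of the formula.

That theorem leaves three questions open. First, it assumes two bounded derivatives of the outcome regressions and of the joint density of the running variable in the two periods. This excludes the jumps and kinks created by other rules tied to the same variable. Second, it concerns one cutoff, while choosing a policy means comparing many. Third, it does not say whether its variance or its assumptions can be improved.

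For the first question, we construct an estimator that needs no smoothness of the outcome regressions. If the transition density has bounded variation, the estimator is asymptotically linear at every cutoff and attains the nonparametric efficiency bound.

For the second question, we show that the curve $c^{cf}\mapsto ATT(c^{cf})$ can be estimated efficiently under far weaker conditions. Let $A_l$ and $V_l$ be the sizes, at frequency $l$, of the Fourier coefficients of the outcome regressions and of the transition density. Theorem \ref{thm:main} gives the efficient expansion in $L^2$, and at almost every cutoff, as soon as
\[
\sum_l\log(e+|l|)\,\min(A_l,V_l)^2<\infty .
\]
Without the logarithm, this would hold for all bounded measurable functions. The reason is that moving the cutoff slides the transition density across the regressions, so their Fourier coefficients multiply. A pilot sample can find every frequency at which either factor is large, and the remaining products are negligible in $L^2$.

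For the third question, we prove lower bounds that apply to all estimators. Theorem \ref{thm:minimax} gives the exact minimax rates. At a fixed cutoff, the \emph{sum} of the two smoothness indices determines the rate. For the curve, their \emph{maximum} decides whether the rate is $\sqrt n$. Theorem \ref{thm:sharp} shows that the logarithm and our condition on the marginal densities are both sharp. The paper is theoretical and reports no simulations or application.

\paragraph{Literature}
The model and the estimand are due to Liao (2025), the closest earlier work. Dong and Lewbel (2015) and Bertanha (2020) study changes of the cutoff when the running variable does not respond. Imai, Nishida and Okamoto (2026) allow a response and obtain identification from randomized thresholds.

The estimand resembles the effect of a sequential shift intervention, for which D\'iaz et al.\ (2023) obtain efficiency when products of nuisance errors are $o_p(n^{-1/2})$. For doubly robust functionals of a scalar covariate, a uniform $\sqrt n$ rate requires H\"older indices that sum to at least $1/2$ (Robins et al., 2009). Newey and Robins (2018) and McClean et al.\ (2024) approach this boundary by undersmoothing on separate folds, a device we use. Our result for the curve needs no positive H\"older index of either the regressions or the transition density.

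Convolutions of densities are known to be estimable at the $\sqrt n$ rate (Frees, 1994; Schick and Wefelmeyer, 2007), also by Fourier methods (Chesneau, Comte and Navarro, 2013). Our frequency selection builds on thresholding (Donoho and Johnstone, 1994), which Cai and Low (2005) apply to quadratic functionals, and on truncation in each direction (Lugosi and Mendelson, 2021). Our lower bounds adapt mixture arguments from Ingster and Suslina (2003) and Robins et al.\ (2009), and the construction of individual lower rates in Gy\"orfi et al.\ (2002, Chapter 3).

\section{Econometric Framework}

We observe $n$ independent copies of $O=(Z,X,R,Y_0,Y_1)$. Here $X$ and $R$ are the running variable in periods 0 and 1, $Y_0$ and $Y_1$ are the outcomes, and $\Delta Y=Y_1-Y_0$. Group $Z=0$ is never treated. In group $Z=1$, the support of $X$ is a known compact interval $\cX$, the upper endpoint $\bar r$ of $R$ is known, and a unit is treated in period 1 if $R\in\cR=[c,\bar r]$. We write $D=Z\,\mathbf 1\{R\in\cR\}$ and choose units so that $\cX,\cR\subset[0,1/2]$. The counterfactual cutoff is $c^{cf}=c+\delta$, where $\delta$ ranges over an interval $\cD\subset[0,1/2)$.

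For $x\in\cX$ and $r\in\cR$, define the marginal densities and the regressions
\begin{align*}
f(x)\,dx&=P(Z=1,X\in dx), & m_0(x)&=E[Y_0\mid X=x,Z=1],\\
\tilde f(x)\,dx&=P(Z=0,X\in dx), & g(x)&=E[\Delta Y\mid X=x,Z=0],\\
f_1(r)\,dr&=P(Z=1,R\in dr), & m_1(r)&=E[Y_1\mid R=r,Z=1].
\end{align*}
The transition density $\nu(x,r)$ is the density of $R$ at $r\in\cR$ given $X=x$ and $Z=1$. Put $\theta=m_0+g$, $b=f\theta$ and $\iota=\mathbf 1_{\cR}$. All these functions are set to zero on the rest of $[0,1)$ and extended with period one in each argument.

We write $\|\cdot\|$ for the $L^2$ norm over a period, $u(\phi)=\int u\phi$, and $e_l(x)=\exp(2\pi ilx)$. The Fourier coefficients are $u[l]=u(e_{-l})$ and $\nu[k,l]=\nu(e_{-k}\otimes e_{-l})$. Define
\begin{equation}\label{eq:T}
T[u,v,\nu](\delta)=\iint u(x+\delta)v(r+\delta)\nu(x,r)\,dx\,dr=\sum_{k,l}u[k]\,v[l]\,\nu[-k,-l]\,e_{k+l}(\delta).
\end{equation}
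By Cauchy--Schwarz, the absolute values of the terms sum to at most $\|u\|\|v\|\|\nu\|$. Our target is the curve
\begin{equation}\label{eq:tau}
\tau=\frac{T[f,m_1,\nu]-T[b,\iota,\nu]}{p},\qquad p=T[f,\iota,\nu].
\end{equation}

\subsection{Identification Strategy}

Let $R(\delta)$ and $Y_1(\delta)$ be the running variable and the outcome under cutoff $c+\delta$, and let $Y_1^0$ be the outcome without any policy. The data are informative about the treated units that stay within the observed supports, namely those in
\[
\Omega_\delta=\{Z=1,\ X-\delta\in\cX,\ c+\delta\le R(\delta)\le\bar r\}.
\]

\begin{assumption}\label{ass:id}
(i) $E[Y_1^0-Y_0\mid X,Z=1]=g(X)$.
(ii) In group $Z=1$, for $x,x-\delta\in\cX$, the law of $R(\delta)-\delta$ given $X=x$ is that of $R$ given $X=x-\delta$.
(iii) $E[Y_1^0\mid X,R(\delta),Z=1]=E[Y_1^0\mid X,Z=1]$ and $E[Y_1(\delta)\mid R(\delta)=r,\Omega_\delta]=m_1(r)$.
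\end{assumption}

Parts (i) and (ii) are the parallel trend and translation invariance assumptions of Liao (2025). Part (iii) states the two mean exogeneity properties used in the proof of Theorem 1 there.

\begin{prop}\label{prop:id}
If Assumption \ref{ass:id} holds and $p(\delta)>0$, then $P(\Omega_\delta)=p(\delta)$ and $E[Y_1(\delta)-Y_1^0\mid\Omega_\delta]=\tau(\delta)$.
\end{prop}

This is Liao's formula with the ranges of integration made explicit. It equals $ATT(c+\delta)$ when every treated unit lies in $\Omega_\delta$. Otherwise the unrestricted formula evaluates $\nu$ or $m_1$ where the data do not define them. The results below concern $\tau$ as a functional of the observed law and do not use Assumption \ref{ass:id}.

\section{Estimation and Asymptotic Properties}

We split the sample into four folds of size $N=\lfloor n/4\rfloor$. One fold chooses a set of frequencies, and the other three estimate the three factors in \eqref{eq:T}.

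\paragraph{Estimating the Components}
For a sample of size $N$, cut each of $\cX$ and $\cR$ into $\lceil N/\log^2N\rceil$ equal bins $I$. Let $\PN$ be the sample mean, and let $\av(U\mid H)$ be the mean of $U$ over the observations in the event $H$, or zero if there are none. For a test function $\phi$, set
\begin{align*}
\hat f(\phi)&=\PN[Z\phi(X)],\\
\hat b(\phi)&=\PN[ZY_0\phi(X)]+\sum_I\PN[Z\,\mathbf 1\{X\in I\}]\,\av(\Delta Y\phi(X)\mid Z=0,X\in I),\\
\hat m_1(\phi)&=\sum_I|I|\,\av(Y_1\phi(R)\mid Z=1,R\in I),\\
\hat\nu(\phi)&=\sum_I|I|\,\av(D\phi(X,R)\mid Z=1,X\in I).
\end{align*}
The function $\iota$ is known, so $\hat\iota=\iota$. Exponential test functions give the estimated coefficients $\hat u[l]$ and $\hat\nu[k,l]$.

\paragraph{Selecting the Frequencies}
The pilot sample consists of the first $2^j$ observations of fold 1, where $j=\lfloor\log_2N\rfloor$. Put
\[
K=\lceil2^jj^{-1/4}\rceil,\qquad L=\lceil2^jj^{-3/4}\rceil,\qquad \ell(l)=\log(e+|l|),\qquad \lambda_l=\sqrt{\ell(l)/2^j}.
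\]
Fix a $1/2$-net $\Phi_l$, with at most $5^{2\ell(l)+1}$ elements, of the $L^2$ unit sphere of real trigonometric polynomials of degree at most $\ell(l)$. For $K<l\le\exp(2^j)$, compute from the pilot sample
\begin{equation}\label{eq:pilot}
\hat b[l],\qquad \hat m_1[l],\qquad \hat\nu(\phi\otimes e_l),\qquad \hat\nu(e_l\otimes\phi)\qquad(\phi\in\Phi_l),
\end{equation}
after clipping $Y_0$, $Y_1$, $\Delta Y$ and $\phi$ separately to $[-1/\lambda_l,1/\lambda_l]$. The score of $l$ is the largest modulus in \eqref{eq:pilot} divided by $\lambda_l$. The set $S_j$ consists of all $|l|\le K$, the $L$ frequencies with the highest scores, and their negatives. Ties go to the lower frequency.

\paragraph{Estimating the Total Policy Effect}
For each of the three pairs $(u,v)=(f,m_1)$, $(b,\iota)$, $(f,\iota)$, compute $\hat u$, $\hat v$ and $\hat\nu$ from folds 2, 3 and 4 respectively, and let
\begin{equation}\label{eq:That}
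\hat T_{u,v}(\delta)=\sum_{k,l\in S_j}\hat u[k]\,\hat v[l]\,\hat\nu[-k,-l]\,e_{k+l}(\delta).
\end{equation}
Average \eqref{eq:That} over the four cyclic rotations of the folds and substitute the three averages into \eqref{eq:tau}. The estimator $\hat\tau$ is this ratio clipped to $[-4\sqrt M,4\sqrt M]$, with $M$ as below, or zero if the denominator is not positive. No step depends on a smoothness index.

\subsection{Asymptotic Properties}

\begin{assumption}[Design Density]\label{ass:design}
For some $M\ge1$ and $\beta\in(1/2,1]$, the densities $f,\tilde f$ on $\cX$ and $f_1$ on $\cR$ take values in $[1/M,M]$ and are $\beta$-H\"older with constant $M$. Moreover, $\nu\le M$, and $p\ge1/M$ on $\cD$.
\end{assumption}

\begin{assumption}[Second Moments]\label{ass:moment}
The functions $E[Y_0^2\mid X,Z=1]$ and $E[(\Delta Y)^2\mid X,Z=0]$ on $\cX$, and $E[Y_1^2\mid R,Z=1]$ on $\cR$, are bounded by $M$.
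\end{assumption}

These assumptions allow $m_0,g,m_1$ and $\nu$ to be discontinuous everywhere. The transition density may vanish, and the density of $R$ may jump at $c$. Throughout, $C$ denotes a constant that depends only on $M$, $\cX$, $\cR$ and the smoothness indices. Define
\[
A_l^2=|b[l]|^2+|m_1[l]|^2,\qquad V_l^2=\sum_k\big(|\nu[k,l]|^2+|\nu[l,k]|^2\big),\qquad \cE=\sum_l\ell(l)\min(A_l,V_l)^2 .
\]
Parseval's identity gives $\sum_l(A_l^2+V_l^2)\le C$.

To write the influence function, put $\nu_\delta(x,r)=\nu(x-\delta,r-\delta)$ and
\begin{gather*}
\kappa_\delta(x)=\int\iota(r)\nu_\delta(x,r)\,dr,\qquad f^{cf}_\delta(r)=\int f(x)\nu_\delta(x,r)\,dx,\\
H_\delta(x,r)=m_1(r)-\{\theta(x)+\tau(\delta)\}\iota(r),\qquad Q_\delta=D\,H_\delta(X+\delta,R+\delta).
\end{gather*}
With ratios read as zero outside $\cX$ and $\cR$, define $\varphi_\delta$ by
\begin{equation}\label{eq:eif}
\begin{split}
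p(\delta)\varphi_\delta(O)={}&Z\int H_\delta(X,r)\nu_\delta(X,r)\,dr+Z\frac{f(X+\delta)}{f(X)}\big\{Q_\delta-E[Q_\delta\mid X,Z=1]\big\}\\
&+D\frac{f^{cf}_\delta(R)}{f_1(R)}\{Y_1-m_1(R)\}-Z\kappa_\delta(X)\{Y_0-m_0(X)\}\\
&-(1-Z)\kappa_\delta(X)\frac{f(X)}{\tilde f(X)}\{\Delta Y-g(X)\}.
\end{split}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:design}--\ref{ass:moment} hold and let $\cE<\infty$. Write
\[
\sqrt n\,\{\hat\tau(\delta)-\tau(\delta)\}=\frac1{\sqrt n}\sum_{i=1}^n\varphi_\delta(O_i)+r_n(\delta).
\]
\begin{enumerate}
\item[(a)] $E\int_\cD r_n^2\to0$, and $E\int_\cD(\hat\tau-\tau)^2\le C(1+\cE)/n$.
\item[(b)] $E\,r_n(\delta)^2\to0$ for almost every $\delta\in\cD$.
\item[(c)] If the sections $\nu(x,\cdot)$ and $\nu(\cdot,r)$ have uniformly bounded variation, then $\cE<\infty$ automatically and $E\,r_n(\delta)^2\to0$ for every $\delta\in\cD$. For this conclusion, $\tilde f$ need only be continuous rather than H\"older, provided $g$ is $\beta$-H\"older.
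\item[(d)] $\varphi_\delta$ is the efficient influence function of $\tau(\delta)$ in the nonparametric model.
\end{enumerate}
\end{thm}

All proofs are in the Appendix. Under Assumptions 3.2--3.3 of Liao (2025), the functions $f,f_1,g,\nu$ are Lipschitz on their domains and $\tilde f$ is continuous. Part (c) therefore covers that setting, given bounded conditional second moments and a control group that covers $\cX$. The term $\tau(\delta)$ inside $H_\delta$ accounts for estimating the treated share, and has no counterpart in the expansion displayed there.

Parts (a) and (b) need much less. Parseval's identity gives
\[
\sum_l\ell(l)|u[l]|^2\asymp\|u\|^2+\int_0^1\|u(\cdot+h)-u\|^2\,\frac{dh}h .
\]
Finiteness of this integral is Plessner's classical condition for Fourier series. It passes from $\theta$ to $b=f\theta$. Hence $\cE<\infty$ if \emph{either} the three regressions \emph{or} the transition density have $L^2$ modulus of continuity $O(\log^{-s}(1/h))$ for some $s>1/2$. The other component needs no smoothness, and the researcher need not know which is which.

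The exponential search range in \eqref{eq:pilot} serves only to reach this logarithmic scale. If $\sum_l|l|^{2s}\min(A_l,V_l)^2<\infty$ for a known $s\in(0,1/2)$, the search can stop at $2^{j/s}$, because higher frequencies add only $O(4^{-j})$ to the bound in Lemma \ref{lem:bias}.

Since $E\varphi_\delta^2\le C$, the central limit theorem in Hilbert space gives the following.

\begin{cor}\label{cor:clt}
Under the conditions of Theorem \ref{thm:main}, $\sqrt n(\hat\tau-\tau)$ converges in law in $L^2(\cD)$ to a centered Gaussian element $\mathbb G$ with covariance $E[\varphi_\delta\varphi_{\delta'}]$. At each $\delta$ with $E\,r_n(\delta)^2\to0$, $\sqrt n\{\hat\tau(\delta)-\tau(\delta)\}$ converges in law to $\mathcal N(0,E\varphi_\delta^2)$.
\end{cor}

\subsection{Optimality}

For $\gamma_1,\gamma_2\ge0$, let $\mathcal P(\gamma_1,\gamma_2)$ be the class of laws that satisfy Assumptions \ref{ass:design}--\ref{ass:moment} and
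\[
\sum_l\ell(l)^{\gamma_1}A_l^2\le M,\qquad \sum_l\ell(l)^{\gamma_2}V_l^2\le M .
\]
An estimator $\check\tau$ is any jointly measurable function of the data and $\delta$. The upper bounds below hold for all $\cX,\cR,\cD,M$. In the lower bounds we take $\cX=[0,1/2]$, $\cR=[1/4,1/2]$, $\cD=[0,1/8]$, and $M$ above a constant that depends on $\gamma_1,\gamma_2$.

\begin{thm}\label{thm:minimax}
For all $\gamma_1,\gamma_2\ge0$ and each $\delta\in\cD$,
\begin{align}
\inf_{\check\tau}\sup_{\mathcal P(\gamma_1,\gamma_2)}E\int_\cD(\check\tau-\tau)^2&\asymp n^{-1}+n^{-\frac{\gamma_1+\gamma_2}{1+\min(\gamma_1,\gamma_2)}},\label{eq:mise}\\
\inf_{\check\tau}\sup_{\mathcal P(\gamma_1,\gamma_2)}E\{\check\tau(\delta)-\tau(\delta)\}^2&\asymp(\log n)^{-\gamma_1-\gamma_2}.\label{eq:mse}
\end{align}
The estimator $\hat\tau$ attains both rates. In particular, the curve is uniformly $\sqrt n$ estimable if and only if $\max(\gamma_1,\gamma_2)\ge1$.
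\end{thm}

The two rates differ because the least favorable law in \eqref{eq:mse} depends on $\delta$. A guarantee that is uniform over the class at one cutoff at a time could therefore give only a logarithmic rate for the curve. The next result shows that the logarithm in $\cE$ is needed even when the law is held fixed as $n$ grows.

\begin{thm}\label{thm:sharp}
(a) Let $w$ be nonnegative and nondecreasing with $w(y)=o(\log y)$. For every sequence of estimators $\check\tau_n$, there is a law satisfying Assumptions \ref{ass:design}--\ref{ass:moment} and $\sum_lw(|l|)(A_l^2+V_l^2)<\infty$ under which $\sqrt n\{\check\tau_n(\delta)-\tau(\delta)\}$ is not tight for a set of $\delta$ of positive measure.

(b) If Assumption \ref{ass:design} is imposed with $0<\beta<1/2$, the left side of \eqref{eq:mise} is at least $C^{-1}n^{-4\beta/(2\beta+1)}(\log n)^{-\gamma_1}$. The $\sqrt n$ rate then fails for all $\gamma_1,\gamma_2$.
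\end{thm}

We do not settle the boundary case $\beta=1/2$.

\subsection{Bootstrap Inference}

Inference does not require estimating the functions in \eqref{eq:eif}. Let $n_*=\lfloor\sqrt n\rfloor$, and let $\hat\tau^{(1)},\dots,\hat\tau^{(n_*)}$ be our estimator computed on disjoint blocks of $n_*$ observations. With independent standard normal multipliers $\zeta_t$, put $\mathbb G^*=\sum_t\zeta_t(\hat\tau^{(t)}-\hat\tau)$.

\begin{prop}\label{prop:boot}
Under the conditions of Theorem \ref{thm:main}, the law of $\mathbb G^*$ in $L^2(\cD)$ given the data converges weakly, in probability, to that of $\mathbb G$. At each $\delta$ with $E\,r_n(\delta)^2\to0$, the conditional variance $\hat\sigma^2(\delta)$ of $\mathbb G^*(\delta)$ is consistent for $E\varphi_\delta^2$.
\end{prop}

When the limits are nondegenerate, quantiles of the norm of $\mathbb G^*$ give an $L^2$ confidence ball for the curve, and $\hat\tau(\delta)\pm1.96\,\hat\sigma(\delta)/\sqrt n$ is an asymptotic 95\% interval at each such $\delta$.

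\appendix
\section{Proofs}

\subsection{Proof of the Identification Result}

\begin{proof}[Proof of Proposition \ref{prop:id}]
By (ii), the law of $(X,R(\delta))$ restricted to $\Omega_\delta$ has density $f(x)\iota(r)\nu_\delta(x,r)$. Thus $P(\Omega_\delta)=p(\delta)$, and (iii) gives $E[Y_1(\delta);\Omega_\delta]=T[f,m_1,\nu](\delta)$. By (i) and (iii), $E[Y_1^0\mid X,R(\delta),Z=1]=\theta(X)$, so $E[Y_1^0;\Omega_\delta]=T[b,\iota,\nu](\delta)$.
\end{proof}

\subsection{Lemmas for the Asymptotic Results}

Assumptions \ref{ass:design}--\ref{ass:moment} hold throughout this subsection. Define $\chi_\iota=0$ and
\begin{align*}
\chi_f(\phi)&=Z\phi(X)-f(\phi),\qquad\qquad \chi_{m_1}(\phi)=\frac{D\phi(R)}{f_1(R)}\{Y_1-m_1(R)\},\\
\chi_b(\phi)&=Z\{Y_0+g(X)\}\phi(X)-b(\phi)+(1-Z)\frac{f(X)}{\tilde f(X)}\{\Delta Y-g(X)\}\phi(X),\\
\chi_\nu(\phi)&=\frac Z{f(X)}\big\{D\phi(X,R)-E[D\phi(X,R)\mid X,Z=1]\big\}.
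\end{align*}
Each has mean zero and second moment at most $C\|\phi\|^2$.

\begin{lem}[Linearization of the components]\label{lem:comp}
For $u\in\{f,b,m_1,\iota,\nu\}$ and $\phi\in L^2$,
\begin{equation}\label{eq:var}
E|\hat u(\phi)-u(\phi)|^2\le C\|\phi\|^2/N .
\end{equation}
For fixed $\phi$, also $N\,E|\hat u(\phi)-u(\phi)-\PN\chi_u(\phi)|^2\to0$.
\end{lem}

\begin{proof}
We may take $\phi$ real, and only the sums over bins need an argument. Each has the form $\sum_I\hat a_I\bar U_I$. Here $\bar U_I=\av(U\mid G=1,W\in I)$, the binned variable is $W\in\{X,R\}$, and $G$ indicates that the observation belongs to the relevant group and to some bin. In every case $E[GU^2]\le C\|\phi\|^2$. The weight $\hat a_I$ has mean $a_I=\int_Ia$, where $a=f$ for $\hat b$ and $a=1$ otherwise. The target of the sum is $\int a\mu$, where $\mu(w)=E[U\mid G=1,W=w]$.

Let $h=\log^2N/N$, and let $f_W\in\{f,\tilde f,f_1\}$ be the density of $W$ on $\{G=1\}$. The event $\{G=1,W\in I\}$ has probability $p_I\asymp h$. Let $N_I$ be its count, and let $\mu_I$ and $\sigma_I^2$ be the mean and variance of $U$ on it. Then $h\sum_I(\mu_I^2+\sigma_I^2)\le C\|\phi\|^2$. Writing $I(W)$ for the bin of $W$, we have the identity
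\begin{equation}\label{eq:strat}
\sum_I\hat a_I\bar U_I=\sum_Ia_I\mu_I+\sum_I(\hat a_I-a_I)\mu_I+\PN\Big[G\frac{a_{I(W)}}{p_{I(W)}}(U-\mu_{I(W)})\Big]+\varrho,
\end{equation}
where
\[
\varrho=\sum_{I:N_I>0}d_I(\bar U_I-\mu_I)-\sum_{I:N_I=0}\hat a_I\mu_I,\qquad d_I=\hat a_I-\frac{a_IN_I}{Np_I}.
\]

\emph{Step 1: the remainder.} We have $|d_I|\le C$ and $Ed_I^2\le Ch/N$. Chernoff's bound gives $P(N_I<Np_I/2)\le e^{-\log^2N/C}$. Hence $E[d_I^2\mathbf 1\{N_I>0\}/N_I]\le C/N^2$. Given the groups and bins of all observations, the terms of the first sum in $\varrho$ are independent and centered. That sum therefore has second moment at most $C\sum_I\sigma_I^2/N^2$. By Cauchy--Schwarz, the second sum has second moment at most $\sum_I\mu_I^2\cdot\sum_IP(N_I=0)$. Thus $E\varrho^2\le C\|\phi\|^2/(N\log^2N)$.

\emph{Step 2: the binning bias.} The H\"older conditions give $|f_Wa_I/p_I-a|\le Ch^\beta$ on $I$. Since $a_I\mu_I=\int_I\mu f_Wa_I/p_I$,
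\begin{equation}\label{eq:bin}
\Big|\sum_Ia_I\mu_I-\int a\mu\Big|\le Ch^\beta\|\phi\|,\qquad\text{and}\qquad Nh^{2\beta}\to0 .
\end{equation}

\emph{Step 3: the linear terms.} The second term of \eqref{eq:strat} is zero except for $\hat b$, where it is the centered sample mean of $Z\mu_{I(X)}$. This term and the third are centered sample means whose summands have variance at most $C\|\phi\|^2$. This proves \eqref{eq:var}.

For fixed $\phi$, we have $\mu_{I(\cdot)}\to\mu$ in $L^2$, because bin averaging is a contraction in $L^2(f_W)$ and converges on continuous functions. Also $a_{I(\cdot)}/p_{I(\cdot)}\to a/f_W$ uniformly. The two summands therefore converge in mean square to $Z\mu(X)-E[Z\mu(X)]$ (for $\hat b$) and to $G\,(a/f_W)(W)\{U-\mu(W)\}$. This gives $\chi_u(\phi)$ in each case.
\end{proof}

Let $S_0=\{l:|l|\le K\}$. Call a set $S$ admissible if $S_0\subset S=-S$ and $|S\setminus S_0|\le2L$. For each of the three pairs $(u,v)$, the truncation bias is
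\[
B_S(\delta)=\sum_{(k,l)\notin S\times S}u[k]\,v[l]\,\nu[-k,-l]\,e_{k+l}(\delta),\qquad |B_S|\le C .
\]

\begin{lem}[Linearization of the product]\label{lem:prod}
Compute \eqref{eq:That} with a deterministic admissible set $S$, and fix $\delta$. Then $\hat T_{u,v}-T[u,v,\nu]+B_S$, evaluated at $\delta$, has second moment at most $C/N$. Up to an error whose second moment is $o(1/N)$ uniformly in $S$, it equals
\[
\PN^{(2)}\chi_u(\phi_1)+\PN^{(3)}\chi_v(\phi_2)+\PN^{(4)}\chi_\nu(\phi_3).
\]
Here superscripts denote folds, $\phi_1(x)=\int v(r)\nu_\delta(x,r)dr$, $\phi_2(r)=\int u(x)\nu_\delta(x,r)dx$ and $\phi_3(x,r)=u(x+\delta)v(r+\delta)$.
\end{lem}

\begin{proof}
Let $\Pi$ keep the frequencies in $S$ in each argument. The quantity of interest is
\[
T[\Pi\hat u,\Pi\hat v,\Pi\hat\nu]-T[\Pi u,\Pi v,\Pi\nu].
\]
Expand it into seven terms in the independent errors $\Pi(\hat u-u)$, $\Pi(\hat v-v)$ and $\Pi(\hat\nu-\nu)$. By \eqref{eq:var}, the first two errors have expected squared norm at most $C|S|/N\le Cj^{-1/4}$.

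In each term choose one error, taking that of $\hat\nu$ if it is present, and condition on the other two folds. The term is then the chosen unprojected error applied to a test function whose norm is at most the product of the norms of the other two arguments. By \eqref{eq:var} and independence, terms with one error have second moment at most $C/N$. Terms with two or three errors have second moment at most $Cj^{-1/4}/N$.

In the terms with one error, the test functions converge in $L^2$ to $\phi_1,\phi_2,\phi_3$, uniformly over $S\supset S_0$. By \eqref{eq:var} we may replace them with these limits, and then apply the second part of Lemma \ref{lem:comp}.
\end{proof}

Let $\rho_l^2=\sum_{|k|\le\ell(l)}(|\nu[k,l]|^2+|\nu[l,k]|^2)$, so that $\rho_l\le V_l$. The sequences $A_l,V_l,\rho_l$ are even in $l$.

\begin{lem}[The omitted coefficients are small]\label{lem:select}
With probability at least $1-C4^{-j}$, every $l\notin S_j$ satisfies
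\begin{equation}\label{eq:small}
2^j\max(A_l,\rho_l)^2\le C\ell(l).
\end{equation}
\end{lem}

\begin{proof}
We may assume $j$ large. For $|l|>\exp(2^j)$ the inequality holds because $A_l,\rho_l\le C$. For the other $l>K$, let $\Lambda_l$ be the largest modulus of the unclipped population quantities in \eqref{eq:pilot}. The supremum of a seminorm on the unit sphere is at most twice its maximum on a $1/2$-net, and passing from real to complex polynomials costs at most another factor of two. Hence $\Lambda_l\le\max(A_l,\rho_l)\le C\Lambda_l$.

Consider one sum over bins in \eqref{eq:pilot}, with the notation of Lemma \ref{lem:comp} at sample size $2^j$. Its variable satisfies $|U|\le1/\lambda_l$ and $E[G|U|^2]\le C$. Clipping changes a number $y$ by at most $\lambda_ly^2$, so it changes the target by at most $C\lambda_l$. The binning bias \eqref{eq:bin} is also at most $C\lambda_l$.

Outside one event of probability at most $C4^{-j}$, all bin counts are within a factor of two of their means. Given such groups and bins, $\sum_I\hat a_I(\bar U_I-\mu_I)$ is a sum over observations of independent centered variables. They are bounded by $C/(2^j\lambda_l)$ and have total variance at most $C2^{-j}$. The same bounds hold unconditionally for the centered sample means that make up the rest of $\hat b[l]$. Apply Bernstein's inequality to real and imaginary parts. For a large constant $C_0$, the probability that the counts are as above and a given statistic is more than $C_0\lambda_l$ from its population value is at most $Ce^{-8\ell(l)}$.

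There are at most $Ce^{4\ell(l)}$ statistics at frequency $l$, and $\sum_{l>K}e^{-4\ell(l)}\le CK^{-3}\le C4^{-j}$. So with the stated probability, every score is within $C_0$ of $\Lambda_l/\lambda_l$. A score above $2C_0$ then implies $\Lambda_l>C_0\lambda_K$. Since $\sum_l\Lambda_l^2\le C$, this happens for at most $C2^j/j\le L$ frequencies, and all of them are selected. Every omitted frequency therefore has $\Lambda_l\le3C_0\lambda_l$.
\end{proof}

We will use the following elementary implication:
\begin{equation}\label{eq:tail}
\|u(\cdot+h)-u\|^2\le Fh\ \text{ for all }h>0\quad\Longrightarrow\quad\sum_{|k|>y}|u[k]|^2\le F/y\ \text{ for all }y>0 .
\end{equation}
To prove it, average $\|u(\cdot+h)-u\|^2=\sum_k4\sin^2(\pi kh)|u[k]|^2$ over $0\le h\le1/y$. The average of $4\sin^2(\pi kh)$ is at least one when $|k|>y$.

\begin{lem}[Integrated truncation bias]\label{lem:bias}
For each pair $(u,v)$ and each admissible $S$,
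\[
\|B_S\|^2\le CK^{-2\beta}+C\sum_{l\notin S}A_l^2\Big(\rho_l^2+\frac{V_l^2}{\ell(l)}\Big).
\]
\end{lem}

\begin{proof}
The functions $f$ and $\iota$ are $\beta$-H\"older apart from two jumps. The bound $2|f[k]|\le\int|f(\cdot+1/(2k))-f|$ and \eqref{eq:tail} give
\begin{equation}\label{eq:nice}
|f[k]|\le C|k|^{-\beta},\qquad\sum_{|k|>y}|f[k]|^2\le C/y,\qquad\sum_k\ell(k)|f[k]|^2\le C,
\end{equation}
and the same holds for $\iota$.

Take $(u,v)=(f,m_1)$. The Fourier coefficient of $B_S$ at $s$ is a sum along the line $k+l=s$. We split that sum into three parts, bound the squared modulus of each by Cauchy--Schwarz, and sum over $s$.

\emph{Terms with $k\notin S$.} The bound is $\|m_1\|^2\sum|f[k]|^2|\nu[k,l]|^2$. By \eqref{eq:nice}, its sum over $s$ is at most $CK^{-2\beta}$.

\emph{Terms with $k\in S$, $l\notin S$ and $|k|\le\ell(l)$.} The bound is $\|f\|^2\sum|m_1[l]|^2|\nu[k,l]|^2$. Its sum over $s$ is at most $C\sum_{l\notin S}A_l^2\rho_l^2$.

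\emph{Terms with $k\in S$, $l\notin S$ and $|k|>\ell(l)$.} The bound is
\[
\Big(\sum\ell(l)|f[k]|^2\Big)\Big(\sum\frac{|m_1[l]|^2|\nu[k,l]|^2}{\ell(l)}\Big).
\]
The function $\ell$ is even and subadditive, and here $|k|\ge2$. So $\ell(l)\le\ell(s)+\ell(k)$ and $\ell(s)\le\ell(l)+\ell(k)<2|k|$. By \eqref{eq:nice}, the first factor is at most
\[
\ell(s)\sum_{|k|>\ell(s)/2}|f[k]|^2+\sum_k\ell(k)|f[k]|^2\le C .
\]
The second factor sums over $s$ to at most $\sum_{l\notin S}A_l^2V_l^2/\ell(l)$.

For $(b,\iota)$, exchange the two coordinates and let $\iota$ play the role of $f$. For $(f,\iota)$, use the first bound in each coordinate.
\end{proof}

\begin{lem}[Truncation bias under bounded variation]\label{lem:bv}
Suppose the sections of $\nu$ have uniformly bounded variation. Then $V_l=O(1/|l|)$, and $B_S(\delta)=o(2^{-j/2})$ uniformly over $\delta$, admissible $S$, and functions $u,v$ bounded by a fixed constant.
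\end{lem}

\begin{proof}
Each section has Fourier coefficients $O(1/|l|)$. Parseval's identity in the other argument gives $V_l=O(1/|l|)$. Hence
\[
|B_S-B_{S_0}|^2\le\|u\|^2\|v\|^2\sum_{l\in S\setminus S_0}V_l^2=O(L/K^2)=O(2^{-j}j^{-1/4}).
\]
Let $\Pi^x$ and $\Pi^r$ be the partial sums of order $K$ in each argument. Then
\[
B_{S_0}=T[u,v,\nu-\Pi^x\nu]+T[\Pi^xu,v,\nu-\Pi^r\nu].
\]
Partial sums have norm $O(\log K)$ on $L^1$ and on $L^\infty$. By Jackson's theorem, a function of bounded variation is within $O(1/K)$ in $L^1$ of a trigonometric polynomial of degree $K$. Both $\nu-\Pi^x\nu$ and $\nu-\Pi^r\nu$ therefore have $L^1$ norm $O(\log K/K)$, and $B_{S_0}=O(\log^2K/K)$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: summing the bias over sample sizes.} Let $\Gamma_j(\delta)$ be the sum of $E\,B_{S_j}(\delta)^2$ over the three pairs. It depends on $n$ only through $j$, and $2^j\asymp n$. Lemmas \ref{lem:select} and \ref{lem:bias} give
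\begin{equation}\label{eq:Gamma}
\int_\cD\Gamma_j\le CK^{-2\beta}+C4^{-j}+C\sum_{l\text{ satisfying \eqref{eq:small}}}A_l^2\Big(\rho_l^2+\frac{V_l^2}{\ell(l)}\Big).
\end{equation}
Fix $l$ with $A_l>0$. The sum of $2^j$ over those $j$ for which \eqref{eq:small} holds is at most $C\ell(l)/\max(A_l,\rho_l)^2$. Also $\sum_j2^jK^{-2\beta}<\infty$, because $\beta>1/2$. Therefore
\begin{equation}\label{eq:sum}
\int_\cD\Gamma\le C+C\sum_l\big\{\ell(l)\min(A_l,\rho_l)^2+V_l^2\big\}\le C(1+\cE),\qquad\text{where }\Gamma=\sum_j2^j\Gamma_j .
\end{equation}
In particular, $2^j\Gamma_j(\delta)\to0$ for almost every $\delta$.

\emph{Step 2: the ratio.} Fix $\delta$, and let $z\in\mathbb R^3$ be the vector of errors of the three averaged estimates. Condition on each pilot fold and apply Lemma \ref{lem:prod}. This gives $E|z|^2\le C/n+C\Gamma_j(\delta)$. Since $|\tau|\le3\sqrt M$ and $p\ge1/M$, the clipped ratio has bounded first and second derivatives on a ball of fixed radius around the true vector, and it is bounded everywhere. Thus
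\begin{equation}\label{eq:ratio}
\Big|\hat\tau-\tau-\frac{z_1-z_2-\tau z_3}p\Big|\le C\min(|z|,|z|^2),\qquad E(\hat\tau-\tau)^2\le\frac Cn+C\Gamma_j .
\end{equation}

Now suppose $2^j\Gamma_j(\delta)\to0$. Each fold plays each role once. By Lemma \ref{lem:prod}, each coordinate of $z$ is then the full sample mean of $\chi_u(\phi_1)+\chi_v(\phi_2)+\chi_\nu(\phi_3)$, up to an error with second moment $o(1/n)$. Substituting these summands into $(z_1-z_2-\tau z_3)/p$ gives \eqref{eq:eif}; the constants cancel by \eqref{eq:tau}. The same representation shows that $n|z|^2$ is uniformly integrable and that $z\to0$ in probability. Hence $nE\min(|z|^2,|z|^4)\to0$, and $E\,r_n(\delta)^2\to0$. This proves (b).

By \eqref{eq:ratio}, $E\,r_n^2\le C(1+\Gamma)$. Dominated convergence and \eqref{eq:sum} give (a).

\emph{Step 3: every cutoff.} Under bounded variation, Lemma \ref{lem:bv} gives $\cE<\infty$ and $2^j\Gamma_j(\delta)\to0$ at every $\delta$. Step 2 then gives the first claim of (c), without using Lemma \ref{lem:select}.

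Suppose instead that $\tilde f$ is only continuous and $g$ is $\beta$-H\"older. With $a_I=\int_If$ and $p_I=\int_I\tilde f$, put $b_N=fm_0+g\tilde fa_I/p_I$ on each bin $I$. Then $b_N\to b$ uniformly. Lemma \ref{lem:comp} holds for $\hat b$ with centering $b_N(\phi)$, since \eqref{eq:bin} is then not needed. Consequently, Lemma \ref{lem:prod} holds with $b_N$ in place of $b$ and the same linear terms, and Lemma \ref{lem:bv} applies to $b_N$. It remains to bound
\[
T[b_N-b,\iota,\nu](\delta)=\sum_I\int_I(\tilde fa_I/p_I-f)\,g\kappa_\delta .
\]
The first factor is bounded and integrates to zero on each bin. The sum is therefore at most $Ch$ times the sum of the oscillations of $g\kappa_\delta$ over the bins. As $\kappa_\delta$ has bounded variation, this is $O(h^\beta)=o(n^{-1/2})$.

\emph{Step 4: efficiency.} Let $dP_t=(1+t\xi)dP$, with $\xi$ bounded and centered. At $t=0$, the derivative of $f$ is $fE[\xi\mid X,Z=1]$. The derivative of $\nu$ is $\nu\{E[\xi\mid X,R,Z=1]-E[\xi\mid X,Z=1]\}$. The derivative of each regression is the conditional covariance of its outcome with $\xi$. These derivatives exist in the supremum norm, and they give $\frac d{dt}u_t(\phi)=E[\chi_u(\phi)\xi]$ for each component $u$. By trilinearity and the quotient rule, $\frac d{dt}\tau_t(\delta)=E[\varphi_\delta\xi]$. Such scores are dense among the centered square integrable functions, which proves (d).
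\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:minimax}]
Inequalities \eqref{eq:Gamma} and \eqref{eq:ratio} do not require $\cE<\infty$. If $\max(\gamma_1,\gamma_2)\ge1$, then $\cE\le M$, and Theorem \ref{thm:main}(a) gives \eqref{eq:mise}.

Otherwise, suppose $\gamma_1\le\gamma_2<1$ and put $t=(\gamma_1+\gamma_2)/(1+\gamma_1)\in[0,1)$. Every $l$ satisfying \eqref{eq:small} has
\[
A_l^2\le C\min\{\ell(l)/n,\ \ell(l)^{-\gamma_1}\}\le C\{\ell(l)/n\}^t\,\ell(l)^{-\gamma_1(1-t)}=Cn^{-t}\ell(l)^{\gamma_2}.
\]
So the terms $A_l^2\rho_l^2$ in \eqref{eq:Gamma} sum to at most $Cn^{-t}$. The terms $A_l^2V_l^2/\ell(l)$ sum to at most $C/n$ by \eqref{eq:small}. If $\gamma_2<\gamma_1<1$, exchange the roles of $A_l$ and $\rho_l$ in the display.

For \eqref{eq:mse}, Cauchy--Schwarz and \eqref{eq:nice} give, at every $\delta$,
\[
B_S(\delta)^2\le\frac CK+C\sum_{|l|>K}A_l^2\sum_{|l|>K}V_l^2\le C(\log n)^{-\gamma_1-\gamma_2}.
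\]
Now apply \eqref{eq:ratio}.
\end{proof}

\subsection{Proofs of the Lower Bounds}

We use laws indexed by functions $g,q,f$ on $\cX=[0,1/2]$, with $|g|\le1/2$, $1/8\le q\le7/8$, $1/2\le f\le3/2$ and $\int f=1/2$. Unless stated otherwise, $f=1$. Always $\tilde f=1$ and $Y_0=0$. In group 0, $R=X$ and $Y_1=\pm1$ with mean $g(X)$. In group 1, $Y_1=0$, and $R$ is uniform on $\cR$ with probability $q(X)$ and uniform on $[0,1/4)$ otherwise.

Then $f_1$ is constant and $\nu=4q\otimes\iota$. Assumptions \ref{ass:design}--\ref{ass:moment} hold for large $M$ whenever the H\"older constant of $f$ is bounded. Moreover,
\begin{equation}\label{eq:family}
\tau(\delta)=-\frac{\int_0^{1/2-\delta}(fg)(x+\delta)q(x)\,dx}{\int_0^{1/2-\delta}f(x+\delta)q(x)\,dx},\qquad A_l=|(fg)[l]|,\qquad V_l^2\le C|q[l]|^2+\frac C{1+l^2}.
\end{equation}

Let $\psi$ be bounded by 2 and have total variation $O(F)$, with $F\ge2$. Then $\|\psi(\cdot+h)-\psi\|^2\le CFh$. Applying \eqref{eq:tail} on dyadic blocks gives, for nondecreasing $w\ge0$,
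\begin{equation}\label{eq:energy}
\sum_lw(|l|)|\psi[l]|^2\le C\bar w(F),\qquad\bar w(F)=\sum_{i\ge0}2^{-i}w(2^iF).
\end{equation}
If $w=\ell^\gamma$, then $\bar w(F)\le C\log^\gamma F$. If $w=o(\log)$, then $\bar w(F)=o(\log F)$.

Each prior below contains a fair sign $\epsilon$. Suppose $\epsilon\{\tau_0-\tau(\delta)\}\ge d$ on the support of the prior, for constants $\tau_0$ and $d>0$. An estimate within $d$ of $\tau(\delta)$ then reveals $\epsilon$. Hence
\begin{equation}\label{eq:test}
\Pr\{|\check\tau(\delta)-\tau(\delta)|\ge d\}\ge(1-\mathrm{TV})/2,
\end{equation}
where $\mathrm{TV}$ is the total variation distance between the laws of the sample given $\epsilon=1$ and given $\epsilon=-1$.

\begin{lem}[A hidden frequency]\label{lem:hidden}
Let $P_0$ correspond to $g_0,q_0$, with $|g_0|\le1/4$ and $|q_0-1/2|\le1/4$. For $|\alpha|,|\eta|\le1/8$, let $P_J$ correspond to $g=g_0+\alpha\cos(2\pi Jx)$ and $q=q_0+\eta\cos(2\pi Jx)$.

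(a) Let $J$ be uniform on a set of at least $F/4$ positive integers, and let $128\,n\max(\alpha^2,\eta^2)\le\log F$. The mixture of the $P_J^n$ has $\chi^2$ divergence at most $CF^{-1/4}$ from $P_0^n$.

(b) If $g_0$ and $q_0$ have total variation at most $v_0\ge1$, then uniformly on $\cD$,
\[
\tau_{P_J}(\delta)=\tau_{P_0}(\delta)-\alpha\eta\,\omega(\delta)\cos(2\pi J\delta)+O(v_0/J),\qquad\omega(\delta)=\frac{1/2-\delta}{2\int_0^{1/2-\delta}q_0}\ge\frac23 .
\]
\end{lem}

\begin{proof}
(a) We have $dP_J/dP_0=1+\xi(O)\cos(2\pi JX)$, where $\xi$ does not depend on $J$, $E_0[\xi\mid X]=0$, and $\xi^2\le z_0:=16\max(\alpha^2,\eta^2)$. Put
\[
z_{JJ'}=E_0[\xi^2\cos(2\pi JX)\cos(2\pi J'X)].
\]
Then $|z_{JJ'}|\le z_0$, and Bessel's inequality gives $\sum_{J'}z_{JJ'}^2\le Cz_0^2$. For independent copies $J,J'$, the divergence is therefore
\[
E(1+z_{JJ'})^n-1\le ne^{nz_0}E|z_{JJ'}|\le Ce^{2nz_0}F^{-1/2}\le CF^{-1/4}.
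\]

(b) Expand \eqref{eq:family}. Integration by parts shows that each integral containing exactly one cosine is $O(v_0/J)$. The product of the two cosines integrates to $\frac12(\frac12-\delta)\cos(2\pi J\delta)+O(1/J)$.
\end{proof}

For irrational $\delta$, Weyl's equidistribution theorem shows that
\[
\mathcal J_\delta(F)=\{J\in\mathbb Z:F<J\le2F,\ \cos(2\pi J\delta)\ge1/2\}
\]
has $(1/3+o(1))F$ elements.

\begin{proof}[Proof of the lower bound in \eqref{eq:mise}]
First take $q=1/2$ and $g=\epsilon/(4\sqrt n)$. Then $\tau=-g$, and the Kullback--Leibler divergence between the two samples is at most $1/2$. Pinsker's inequality and \eqref{eq:test} give a lower bound of order $1/n$.

Next let $\gamma=\min(\gamma_1,\gamma_2)$ and $F=\lceil\exp(n^{1/(1+\gamma)})\rceil$. In Lemma \ref{lem:hidden}, take $g_0=0$, $q_0=1/2$, $J$ uniform on the integers in $(F,2F]$, and
\[
\alpha=\epsilon(\log F)^{-\gamma_1/2}/12,\qquad\eta=(\log F)^{-\gamma_2/2}/12 .
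\]
These laws lie in $\mathcal P(\gamma_1,\gamma_2)$ by \eqref{eq:family} and \eqref{eq:energy}. The condition of part (a) holds because $n\le(\log F)^{1+\gamma}$.

Fix an irrational $\delta$ and condition on $J\in\mathcal J_\delta(F)$. For large $n$, the lemma allows us to apply \eqref{eq:test} with $d=|\alpha|\eta/4$ and $\mathrm{TV}\to0$. The Bayes risk of any estimator at $\delta$ is thus at least $(1/6-o(1))d^2$. Fatou's lemma gives the same order after integrating over $\cD$. Finally, $d^2\asymp n^{-(\gamma_1+\gamma_2)/(1+\gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Adding $\sqrt\ell$ to $w$, we may assume $w\ge1$ and $w\to\infty$. For integers $F_1<F_2<\cdots$, set
\[
\eta_t=2^{-t-3}\,\bar w(F_t)^{-1/2},\qquad n_t=\lfloor\log F_t/(128\eta_t^2)\rfloor .
\]
If $F_t\to\infty$ with $t$ fixed, then $\eta_t\to0$, while $F_t\eta_t^2\to\infty$ and $n_t\eta_t^4\to\infty$ because $\bar w=o(\log)$. We can therefore choose the $F_t$ recursively so that, as $t\to\infty$,
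\begin{equation}\label{eq:lac}
\sum_{s>t}\eta_s=o(\eta_t^2),\qquad\sum_{s<t}F_s=o(F_t\eta_t^2),\qquad n_t\eta_t^4\to\infty .
\end{equation}
Draw fair signs $\epsilon_t$ and integers $J_t$ uniform on $(F_t,2F_t]$, all independent. Let $P$ correspond to
\[
g=\sum_t\epsilon_t\eta_t\cos(2\pi J_tx),\qquad q=\frac12+\sum_t\eta_t\cos(2\pi J_tx).
\]
By \eqref{eq:family}, \eqref{eq:energy} and the triangle inequality, every such $P$ has $\sum_lw(|l|)(A_l^2+V_l^2)<\infty$.

Fix an irrational $\delta$. Condition on all $(\epsilon_s,J_s)$ with $s\ne t$, and on $J_t\in\mathcal J_\delta(F_t)$. Let $\tau_0$ be the value of $\tau(\delta)$ when both series stop at $t-1$. By \eqref{eq:family}, $\tau$ is Lipschitz in $(g,q)$ for the supremum norm, so the terms with $s>t$ change it by $o(\eta_t^2)$. Lemma \ref{lem:hidden}(b) and \eqref{eq:lac} then give $\epsilon_t\{\tau_0-\tau(\delta)\}\ge\eta_t^2/4$ for large $t$. Lemma \ref{lem:hidden}(a), with all terms $s\ne t$ included in $g_0$ and $q_0$, gives $\mathrm{TV}\to0$ uniformly.

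Put $\pi_t(P,\delta)=P^{n_t}\{|\check\tau_{n_t}(\delta)-\tau(\delta)|\ge\eta_t^2/4\}$. By \eqref{eq:test}, the prior mean of $\pi_t(P,\delta)$ is at least $1/6-o(1)$. By the reverse Fatou lemma, the prior mean of $\limsup_t\pi_t(P,\delta)$ is at least $1/6$. Fubini's theorem now gives a law $P$ for which $\limsup_t\pi_t(P,\delta)>0$ on a set of $\delta$ of positive measure. Since $\sqrt{n_t}\,\eta_t^2\to\infty$, tightness fails on this set.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:mse} and of Theorem \ref{thm:sharp}(b)]
Let $F$ be even. Cut $[0,1)$ into $F$ equal cells carrying independent fair signs $\sigma_i$, and define the periodic function $\psi(x)=\sigma_{\lfloor Fx\rfloor}\sin(2\pi Fx)$. Put $\alpha=(\log F)^{-\gamma_1/2}/8$.

For \eqref{eq:mse}, take
\[
g(x)=\alpha\psi(x-\delta),\qquad q=1/2+\epsilon\eta\psi,\qquad\eta=(\log F)^{-\gamma_2/2}/8 .
\]
Then \eqref{eq:family} gives $\tau(\delta)=-\epsilon\alpha\eta+O(1/F)$. For Theorem \ref{thm:sharp}(b), take
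\[
g=\alpha\psi,\qquad q=1/2,\qquad f=1+\epsilon\eta\psi,\qquad\eta=F^{-\beta}/8 .
\]
Then $f$ has a bounded $\beta$-H\"older constant, and $\tau=-\epsilon\alpha\eta/2+O(1/F)$ on all of $\cD$. Both families lie in the required class by \eqref{eq:energy}.

Label each observation by its group and by the cell whose sign enters its likelihood. The law of the labels does not depend on any sign. Condition on the labels, and reveal $\sigma_i$ for every cell that holds a control. This can only increase the divergence between $\epsilon=1$ and $\epsilon=-1$.

The law of the controls does not involve $\epsilon$. By symmetry of the unrevealed signs, neither does the joint law of the observations in the other cells. Each group 1 observation in a revealed cell contributes at most $C\eta^2$ to the Kullback--Leibler divergence, and their expected number is at most $Cn^2/F$. The divergence is therefore at most $Cn^2\eta^2/F$.

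Take $F$ to be a large constant times $n^2$ in the first case, and a large constant times $n^{2/(2\beta+1)}$ in the second, rounded to an even integer. Then $\mathrm{TV}\le1/2$ and $1/F=o(\alpha\eta)$. Inequality \eqref{eq:test} with $\tau_0=0$ and $d=\alpha\eta/4$ gives both bounds.
\end{proof}

\subsection{Proof for Bootstrap Inference}

\begin{proof}[Proof of Proposition \ref{prop:boot}]
Given the data, $\mathbb G^*$ is centered Gaussian with covariance $n_*^{-1}\sum_tW_t\otimes W_t$, where $W_t=\sqrt{n_*}(\hat\tau^{(t)}-\hat\tau)$. Let $\tilde W_t$ be $n_*^{-1/2}$ times the sum of $\varphi(O_i)$ over block $t$. Theorem \ref{thm:main}(a) gives $E\int_\cD(W_t-\tilde W_t)^2\to0$, uniformly in $t$.

The $\tilde W_t$ are independent and identically distributed, have the covariance of $\mathbb G$, and converge in law to $\mathbb G$. Their squared norms are thus uniformly integrable. By the weak law for triangular arrays, the trace of the conditional covariance and each of its entries in a fixed orthonormal basis converge in probability to those of $\mathbb G$. The entries give convergence of the finite dimensional projections, and the trace controls the remaining coordinates. The same argument in one dimension gives the claim at a single $\delta$.
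\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bertanha, M. (2020). Regression discontinuity design with many thresholds. \emph{Journal of Econometrics} 218.
\item Cai, T. T. and M. G. Low (2005). Nonquadratic estimators of a quadratic functional. \emph{Annals of Statistics} 33.
\item Chesneau, C., F. Comte and F. Navarro (2013). Fast nonparametric estimation for convolutions of densities. \emph{Canadian Journal of Statistics} 41.
\item D\'iaz, I., N. Williams, K. L. Hoffman and E. J. Schenck (2023). Nonparametric causal effects based on longitudinal modified treatment policies. \emph{Journal of the American Statistical Association} 118.
\item Dong, Y. and A. Lewbel (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. \emph{Review of Economics and Statistics} 97.
\item Donoho, D. L. and I. M. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probability Theory and Related Fields} 99.
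\item Frees, E. W. (1994). Estimating densities of functions of observations. \emph{Journal of the American Statistical Association} 89.
\item Gy\"orfi, L., M. Kohler, A. Krzy\.zak and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Imai, S., K. Nishida and Y. Okamoto (2026). Evaluating threshold policies in randomized threshold designs: A cautionary tale for regression discontinuity designs. arXiv:2610.02938.
\item Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{Journal of Econometrics} 142.
\item Liao, M. (2025). Treatment effects in the regression discontinuity model with counterfactual cutoff and distorted running variables. arXiv:2511.22886.
\item Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: The optimality of trimmed mean. \emph{Annals of Statistics} 49.
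\item McClean, A., S. Balakrishnan, E. H. Kennedy and L. Wasserman (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.
\item Newey, W. K. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.
\item Schick, A. and W. Wefelmeyer (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. \emph{Annals of Statistics} 35.
\end{list}

\end{document}
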